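# Three neurons with half-integer recurrent weights suffice for Turing universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegelmann and Margenstern (1999) constructed a universal network of nine switch-affine neurons, three analog and six Boolean. One of its weights stores the production table of a tag system. We exhibit a universal network of three first-order saturated-linear neurons whose weights store no table. Its recurrent weights are half-integers of absolute value at most 7/2, and its biases and input weights are short explicit fractions. With integer recurrent weights no number of neurons would suffice. The same construction gives a universal switch-affine network with two analog neurons and one Boolean neuron. Both networks compute in exact arithmetic, start from the zero state, and receive the simulated machine and its input as one finite binary word. They simulate $T$ steps in time $O(T^2)$, with a constant polynomial in the sizes of the machine and its input.

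*Keywords:* Recurrent neural networks; Turing machine; Universal computation; Small weights; Piecewise affine maps

## 1. Introduction

The size of a universal Turing machine is measured by its instruction table. For a recurrent network it is customary to count neurons. This count leaves something out, because a single rational weight can hold an instruction table of any length. We ask for a universal network that has both few neurons and simple weights.

We consider finite networks, updated synchronously and in exact arithmetic by

$$x_i:=\sigma(P_i(x,I)),\qquad \sigma(t)=\min\{1,\max\{0,t\}\}.$$

Here $P_i$ is a polynomial with rational coefficients in the neuron values and the binary input channels. A neuron is *first-order* if $P_i$ is affine. It is *switch-affine* if each monomial is a product of distinct variables, all but at most one of which are Boolean during the computation. In particular, first-order neurons are switch-affine.

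We keep the input convention of Siegelmann and Margenstern (1999). All neurons start at 0. From the first update on, a binary word $\omega$ arrives on channel $I_W$ while the validation channel $I_v$ is 1. Channel $I_e$ is 1 only at the update that follows the last bit, and afterwards all channels are 0. The network *signals* when a designated neuron first takes the value 1, and this ends the computation.

Siegelmann and Sontag (1995) obtained universality with 886 first-order neurons. Koiran, Cosnard and Garzon (1994) lowered the count to 96, and Indyk (1995) to 25. Siegelmann and Margenstern reached nine by allowing switch-affine neurons, with the productions of a universal tag system placed in one weight. We know of no smaller published count. Later work has bounded other resources. Šíma (2020) needs only three analog neurons, next to a Boolean network that holds the finite control. Bournez, Cohen and Wurm (2026) iterate ReLU networks of width three or four whose depth grows with the simulated machine.

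Put $d=\frac{129}{256}$ and $\kappa=\frac{14}{15}-\frac1{128}$. Our network is

$$
\begin{aligned}
x&:=\sigma\Big(-\tfrac12x-\tfrac72y+\tfrac32z-\tfrac d2\,(1+5I_v+\kappa I_e)\Big),\\
y&:=\sigma\big(2x+2y-d\big),\\
z&:=\sigma\Big(\tfrac52x+\tfrac32y+\tfrac12z-\tfrac d2\,(1-I_v-\tfrac{16}9I_W-\kappa I_e)\Big).
\end{aligned}\tag{1}
$$

**Theorem 1.** *Network (1), with $z$ as the signalling neuron, is Turing universal. More precisely, from a deterministic one-tape Turing machine $M$ and an input $w$ one can compute in polynomial time a binary word $\omega$ with the following properties.*

1. *On input $\omega$ the network signals if and only if $M$ halts on $w$.*
2. *If $M$ halts after $T$ steps, the signal comes within $K(T+1)^2$ updates, where $K$ is bounded by a fixed polynomial in $|M|+|w|$.*
3. *Every configuration that $M$ reaches, say after $\tau$ steps, can be read from the neuron values at a computable time that precedes any signal and is at most $K(\tau+1)^2$.*

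The denominator 2 of the recurrent weights is the least possible. Suppose that the recurrent weights of a first-order network are integers, and let $Q$ be a common denominator of its biases and input weights. All neuron values then stay in $\{0,1/Q,\dots,1\}$, so the network is a finite automaton.

Allowing switches, we can also reduce the number of analog neurons.

**Theorem 2.** *The conclusions of Theorem 1 hold, with the same word $\omega$, for the switch-affine network (4) below, which has two analog neurons and one Boolean neuron.*

Both networks iterate the planar map

$$
\Phi(s,\ell)=\begin{cases}(1+2s,\ \ell/2)&\text{if } s<0,\\ (1-2s+3\ell,\ 2\ell)&\text{if } s\ge0.\end{cases}\tag{2}
$$

**Corollary.** *It is undecidable whether the $\Phi$-orbit of a given rational point enters the half-plane $s<-0.99$.*

For comparison, the universal planar maps of Koiran et al. (1994) devote pieces to the individual machine instructions. Bell and Potapov (2008) proved a set-to-point reachability problem undecidable with two pieces in dimension 12. We do not settle whether two switch-affine neurons can be universal, and we make no attempt to optimize $K$.

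Several ingredients are borrowed. Siegelmann and Margenstern keep a queue in one number and locate its end with a second, very small number. We put the whole program into the digits of that second number. The idea of appending a single word that contains the entire program, with its alignment selecting the relevant part, is due to Neary (2015) for binary tag systems. In our construction the appended copies overlap, and an instruction is executed where two copies meet. A related use of one pattern at every position is the simulation of circuits by an autoregressive threshold neuron (Magen, Joshi and Vardi, 2026), where the pattern is a long weight vector.

Section 2 turns a Turing machine into rules with two premises. Section 3 shows how the networks execute those rules.

## 2. Trellis systems

We use the standard simulation of a Turing machine by a one-way cellular automaton (see Albert and Culik, 1987). Add $O(|w|+1)$ states to $M$ so that it starts on a blank tape, writes $w$, and returns to its first letter. This adds $O(|w|+1)$ steps.

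Let $\Delta$ be the set of cell contents, that is, tape symbols with or without a state, and let $\square$ be the blank. One machine step is given by a local rule $G:\Delta^3\to\Delta$ with $G(\square,\square,\square)=\square$. Halting configurations are left unchanged.

Let $A=\Delta\cup\Delta^2\cup\{\vdash,\dashv\}$, where the pair $(\square,\square)$ is identified with $\square$. Define $f:A^2\to A\setminus\{\vdash,\dashv\}$ as follows.

- For $a,b,b'\in\Delta$, put $f(a,b)=(a,b)$ and $f((a,b),(b,b'))=G(a,b,b')$.
- The value $f(\vdash,\dashv)$ is a blank cell carrying the initial state. In all other pairs, $\vdash$ and $\dashv$ are read as $\square$.
- All remaining values are $\square$.

The *trellis* is the sequence of words that starts with $v_1={\vdash}{\dashv}$ and in which $v_t=a_0\cdots a_t$ is followed by

$$v_{t+1}={\vdash}\,f(a_0,a_1)\cdots f(a_{t-1},a_t)\,{\dashv}.$$

Two trellis steps apply $G$ once. Hence $v_{2\tau+2}$ displays the configuration after $\tau$ steps. The machine halts exactly when some $v_t$ contains a *halting symbol*, meaning an element of $\Delta$ that carries a halting state.

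We now express the trellis by rules. Let $\Gamma$ consist of two seed letters $\gamma_0,\gamma_1$ and two copies $a^0,a^1$ of every $a\in A$. A *token* is a pair $(\gamma,i)\in\Gamma\times\mathbb Z$, and $i$ is its *cell*. Put

$$S_0=\{(\gamma_0,0),(\gamma_1,0)\},\qquad S_t=\{(a_i^{\,i\bmod 2},i):0\le i\le t\}\quad\text{for }v_t=a_0\cdots a_t .$$

A rule with premises $[\alpha,\mu;\beta,\nu]$ *fires at cell $i$* in a set $S$ if both $(\alpha,i-\mu)$ and $(\beta,i-\nu)$ belong to $S$. Table 1 lists our rules. In it $a,b$ range over $A$, $\pi\in\{0,1\}$, and $\bar\pi=1-\pi$. The positive even integer $c$ will be fixed later, and the number $R$ of rules does not depend on it.

**Table 1.** The rules.

| Kind | Premises | Letter produced |
|---|---|---|
| write | $[\gamma_0,0;\ \gamma_1,0]$ | $\vdash^0$ |
| write | $[\gamma_0,1;\ \gamma_1,1]$ | $\dashv^1$ |
| write | $[a^{\bar\pi},1;\ b^\pi,0]$ | $f(a,b)^\pi$ |
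| write | $[\vdash^0,0;\ b^1,-1]$ | $\vdash^0$ |
| write | $[a^\pi,2;\ \dashv^{\bar\pi},1]$ | $\dashv^\pi$ |
| stretch | $[a^{\bar\pi},c+1;\ b^\pi,c]$ | none |
| shrink | $[a^{\bar\pi},c+1;\ b^\pi,0]$ | none |
| stop | $[a^{\bar\pi},1;\ b^\pi,0]$, with $a$ halting | none |

In every rule $\alpha\ne\beta$ and $-1\le\mu,\nu\le c+1$. Inspection of the table gives three facts about $S_t$, for every $t\ge0$.

- **(R1)** Exactly one write rule fires at each cell $0,\dots,t+1$, and none elsewhere. The letters produced, placed at these cells, form $S_{t+1}$.
- **(R2)** Exactly one stretch rule fires at each cell $i$ with $c<i\le c+t$. Exactly one shrink rule fires at each cell $i$ with $c<i\le t$. Neither kind fires elsewhere.
- **(R3)** A stop rule fires if and only if $t\ge1$ and $v_t$ contains a halting symbol.

The stretch and shrink rules will make room for the growing words.

## 3. Turing machine simulation with three neurons

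We first relate the networks to $\Phi$. Call a point $(s,\ell)$

- *safe* if $2^{-15}\le|s|\le1-2^{-15}$ and $|\ell|\le2^{-20}$;
- *quiet* if $s\ge-1+2^{-6}-2^{-20}$;
- *final* if $s\le-1+2^{-7}$.

Network (1) is said to *hold* the point

$$s=1-\frac{2(x+y)}d,\qquad \ell=1-\frac{x-y+z}d .$$

When all input channels are 0, the three arguments of $\sigma$ in (1) are

$$d\,(s-\tfrac32\ell),\qquad -ds,\qquad d\,(1-s-\tfrac12\ell).\tag{3}$$

The network of Theorem 2 has analog neurons $X,L$ and a Boolean neuron $C$. It signals with $X$. For this network we use the abbreviations

$$s=1-\frac Xd,\qquad \ell=1-\frac{16}9L,\qquad s^+=1+2s+C(3\ell-4s),\qquad \ell^+=\frac{1+3C}2\,\ell,$$

and $J=1-I_v-I_e$. Its updates are

$$
\begin{aligned}
X&:=\sigma\big(dJ(1-s^+)+\tfrac12 d\kappa I_e\big),\\
L&:=\sigma\big(\tfrac9{16}J(1-\ell^+)+\tfrac12I_v(L+I_W)+I_eL\big),\\
C&:=\sigma\big(2^{15}Js^++I_e\big).
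\end{aligned}\tag{4}
$$

After expansion, each monomial is a product of distinct variables and contains at most one of $X,L$. This network *holds* $(s,\ell)$ if, in addition, $C=1$ when $s\ge0$ and $C=0$ when $s<0$.

**Lemma 1.** *Let all input channels be 0.*

*(a) If network (1) holds a safe point $\xi$, then after one update it signals or holds $\Phi(\xi)$. It does not signal if $\xi$ is quiet, and it does if $\xi$ is final.*

*(b) If network (4) holds $\xi$ and $\Phi(\xi)$ is safe, then after one update $C$ is Boolean, and the network signals or holds $\Phi(\xi)$. It does not signal if $\Phi(\xi)$ is quiet, and it does if $\Phi(\xi)$ is final.*

*Proof.* (a) By safety, the first two numbers in (3) have opposite signs and absolute values below 1, and the third is positive. Suppose the third is below 1, so that it is the new value of $z$. The new $(x,y)$ is $(0,-ds)$ if $s<0$, and $(d(s-\frac32\ell),0)$ if $s>0$. Substitution gives the two cases of (2).

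The assertions about signalling follow from

$$d(2-2^{-6})=1-2^{-14},\qquad d(2-2^{-7})>1+2^{-9},$$

since the terms of size $2^{-20}$ do not affect either comparison with 1.

(b) Here $(s^+,\ell^+)=\Phi(\xi)$. By safety, $C$ receives the correct Boolean value, the argument of $L$ lies in $(0,1)$, and the argument $d(1-s^+)$ of $X$ is positive. The same two estimates finish the proof. ∎

### 3.1. Encodings

Write

$$W=\frac{1+s}2,\qquad P=-9\ell .$$

The number $W$ will be a tape, written in base 16, and $P$ will be the program. A digit sequence $h_0h_1\cdots$ is *admissible* if

- all its digits lie in $\{0,2,4,8,10,12\}$;
- no three consecutive digits are 0;
- whenever a digit 0 stands between two nonzero digits, both of these are 4.

**Lemma 2.** *Let $W=\sum_{j\ge0}h_j16^{-j-1}$ with admissible digits, and let $|P|\le2^{-24}$. Then the points $\Phi^j(s,\ell)$, $0\le j\le3$, are safe. They are quiet if neither $h_0h_1$ nor $h_1h_2$ is $00$. The first is final if $h_0h_1=00$. The point $\Phi^4(s,\ell)$ has coordinates*

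$$
W'=\begin{cases}16W-h_0+P&\text{if }h_0=12,\\16W-h_0&\text{otherwise,}\end{cases}
\qquad
P'=\begin{cases}P/16&\text{if }h_0=0,\\16P&\text{if }h_0=10,\\P&\text{otherwise.}\end{cases}
$$

*Proof.* Let $W=0.b_1b_2\cdots$ in binary. Put $b_0=0$ and $W_j=0.b_{j+1}b_{j+2}\cdots$. Among $b_1,b_2,\dots$, runs of ones have length at most 2, and runs of zeros have length at most $3+8+2=13$. Hence $2^{-14}\le W_j\le7/8$. Since $|2W_j-1|$ equals $W_{j+1}$ or $1-W_{j+1}$, it lies in $[2^{-14},1-2^{-14}]$.

Write $(s_j,\ell_j)=\Phi^j(s,\ell)$. We claim that, for $0\le j\le4$,

$$s_j=(-1)^{b_j}(2W_j-1)+\varepsilon_j\ell,\tag{5}$$

where $\varepsilon_0=0$ and the other values are as follows.

| $h_0$ | bits | signs of $s_0,\dots,s_3$ | $\varepsilon_1,\dots,\varepsilon_4$ | $\ell_1,\dots,\ell_4$ in units of $\ell$ |
|---|---|---|---|---|
| 0 | 0000 | $-\,-\,-\,-$ | $0,0,0,0$ | $\frac12,\frac14,\frac18,\frac1{16}$ |
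| 2 | 0010 | $-\,-\,+\,+$ | $0,0,\frac34,0$ | $\frac12,\frac14,\frac12,1$ |
| 4 | 0100 | $-\,+\,+\,-$ | $0,\frac32,0,0$ | $\frac12,1,2,1$ |
| 8 | 1000 | $+\,+\,-\,-$ | $3,0,0,0$ | $2,4,2,1$ |
| 10 | 1010 | $+\,+\,+\,+$ | $3,0,12,0$ | $2,4,8,16$ |
| 12 | 1100 | $+\,-\,+\,-$ | $3,6,-9,-18$ | $2,1,2,1$ |

The proof is by induction on $j$. For $j\le3$ we have $|\varepsilon_j\ell|\le12|\ell|<2^{-20}$. Thus $s_j$ has the sign of the first term of (5), which is positive exactly when $b_{j+1}\ne b_j$. Applying the corresponding case of (2) gives the next entries of the table.

Safety now follows from (5) and the table. So do the formulas for $W'$ and $P'$, because $b_4=0$. If $h_0h_1=00$, then $W\le2^{-8}$, so the first point is final.

Finally, suppose that $(s_j,\ell_j)$ is not quiet for some $j\le3$. By (5), this forces $b_j=0$ and $W_j<2^{-7}$, so $b_j=\dots=b_{j+7}=0$. These bits include $b_5,b_6,b_7$, and therefore $h_1=0$. If $h_0$ and $h_2$ were nonzero, both would be 4, giving $b_2=b_{10}=1$. This is impossible, since the interval $[j,j+7]$ contains 2 or 10. ∎

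Lemma 2 describes a simple tape device. Fix a finitely supported *pattern* $u:\mathbb Z\to\mathbb Z$. A tape $(h_p)$, a head position $p$ and an integer *lag* $D$ are represented by

$$W=\sum_{j\ge0}h_{p+j}16^{-j-1},\qquad P=\sum_q u(q)16^{-D-q}.\tag{6}$$

In four iterations of $\Phi$, the head reads $h_p$ and moves one place to the right. The digit read has the following effect.

- Digits 2, 4 and 8 do nothing.
- Digit 0 increases $D$ by one, and digit 10 decreases it by one.
- Digit 12 adds $u(q)$ to $h_{p+D+q}$ for every $q$. We say that it *writes $u$ at $p+D$*.

This description is exact as long as the unread tape is admissible, $|P|\le2^{-24}$, and all writing takes place ahead of the head.

We next design $u$. List $\Gamma$ as $\gamma_0,\dots,\gamma_{N-1}$, with the seeds first, and put

$$e(\gamma_j)=2j+4Nj(j-1),\qquad E=\max e<4N^3 .$$

All codes are even, $e(\gamma_0)=0$ and $e(\gamma_1)=2$. The sum $e(\gamma_j)+e(\gamma_k)$ determines $j+k$ and $j^2+k^2$, hence the unordered pair $\{j,k\}$. This is the familiar quadratic construction of a Sidon set (compare Erdős and Turán, 1941). Set

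$$g=2E+4,\qquad m=Rg,\qquad c=4m,\qquad n=cm .$$

Cut $\mathbb Z$ into *frames* of length $n$, each with $4m$ rows and $m$ columns. Position $in+km+j$ lies in frame $i$, row $k$ and column $j$, so a frame is read row by row. Number the rules $0,\dots,R-1$. Rule $r$ owns the *strip* of columns $rg,\dots,rg+g-1$, and its *home column* is $j_r=rg+E+2$.

Each rule has a left and a right *template*. A template is a set of numbers to be added to a background of digits 4. The templates are assembled from the items in Table 2. All items of a template stand in one column, except that a stop item also uses the next column.

**Table 2.** The items.

| Item | Shape | Left | Right | Digits, left alone | Digits, right alone | Digits, both |
|---|---|---|---|---|---|---|
| stretch | one position | $-2$ | $-2$ | 2 | 2 | 0 |
| shrink | two rows | $6,-4$ | $0,4$ | 10, 0 | 4, 8 | 10, 4 |
| write | one position | $4$ | $4$ | 8 | 8 | 12 |
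| stop | two columns | $-2,-2$ | $-2,-2$ | 2, 2 | 2, 2 | 0, 0 |

The items are assigned to the rules as follows.

- For a write rule $r$ producing $\gamma$, put $k_r=m+e(\gamma)-j_r$, so that $0<k_r<m$. The rule has $k_r$ stretch items in rows $0,\dots,k_r-1$, a write item in row $m$, and $k_r$ shrink items in rows $m+1,\dots,m+2k_r$.
- A stretch rule has $m$ stretch items in rows $m+1,\dots,2m$.
- A shrink rule has $m$ shrink items in rows $m+1,\dots,3m$.
- A stop rule has one stop item in row 0.

A token $(\gamma,i)$ lays down both templates of *every* rule. If rule $r$ has premises $[\alpha,\mu;\beta,\nu]$, the token places

- the left template in frame $i+\mu$, at column $j_r+e(\gamma)-e(\alpha)$;
- the right template in frame $i+\nu$, at column $j_r+e(\gamma)-e(\beta)$.

For a finite set $S$ of tokens, let $F_S:\mathbb Z\to\mathbb Z$ be the sum of all the templates they lay down. Define $u=F_{\{(\gamma_0,0)\}}$. Then

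$$F_S(p)=\sum_{(\gamma,i)\in S}u\big(p-in-e(\gamma)\big).\tag{7}$$

**Lemma 3.** *If rule $r$ fires at cell $i$ in $S$, its left and right templates coincide at its home column in frame $i$. No other templates overlap. Every suffix of $4+F_S$ is admissible, and the pair $00$ occurs exactly at the stop items of firing rules.*

*Proof.* Templates of rule $r$ are placed at even columns between $rg+2$ and $rg+2E+2$. They therefore stay in their strip, and templates placed at different columns are disjoint.

Two left templates of $r$ in the same frame come from tokens in the same cell. These tokens have different letters, so the columns differ. The same holds for right templates.

A left template from a letter $\alpha'$ meets a right template from a letter $\beta'$ in the same frame exactly when

$$e(\alpha')+e(\beta)=e(\alpha)+e(\beta').$$

Since $\alpha\ne\beta$, the Sidon property makes this equivalent to $\alpha'=\alpha$ and $\beta'=\beta$. That is the firing condition.

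Apart from the background, all digits are thus listed in Table 2. Outside the strips of stop rules, a 0 stands in an even column and both its neighbours are 4. Inside the strip of a stop rule, zeros occur only as the single pair made by a firing. ∎

In particular $|u(q)|\le8$, and $u$ is supported in $[-n,(c+2)n)$. Whenever $D\ge2n$, all writing is therefore ahead of the head, and

$$|P|\le16^{1+n-D}\le2^{-24}.\tag{8}$$

### 3.2. The read-in stage

The tape device starts with the head at 0, the lag $D_0=(2c+3)n$, and the tape $12,4,12,4,4,4,\dots$. By (6), this is the point

$$\xi_0=(s_0,-P_0/9),\qquad s_0=\frac8{15}+\frac1{256}=1-\frac\kappa2,\qquad P_0=\sum_qu(q)16^{-D_0-q}.$$

The number $\zeta=(9+P_0)/16$ lies in $(0,1)$ and has a finite binary expansion of length $O(cn)$. We take $\omega$ to be this expansion, least significant bit first. Since $N$ is polynomial in $|M|+|w|$ and $R=O(N^2)$, both $c$ and $n$ are polynomial. Hence $\omega$ is computable in polynomial time.

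Consider network (1) while $I_v=1$. By induction, $x=y=0$ and $0\le z<16d/9<1$. Indeed, the argument of $x$ is $(3z-6d)/2<0$, that of $y$ is $-d$, and $z$ becomes $z/2+(8d/9)I_W$. After the last bit $z=16d\zeta/9$, so the network holds $(1,\ell)$ with $\ell=-P_0/9$.

At the update with $I_e=1$, the arguments of $x$ and $z$ are $d(s_0-\frac32\ell)$ and $d(1-s_0-\frac12\ell)$, and $y$ stays 0. By (3), this is exactly the update of a network that holds $\xi_0$ and receives no input.

In network (4), $X=C=0$ while $I_v=1$, and $L$ accumulates $\zeta$. The update with $I_e=1$ keeps $L$ and sets $X=d(1-s_0)$ and $C=1$. The network then holds $\xi_0$.

By Lemma 1, it remains to follow the orbit of $\xi_0$.

### 3.3. Computational cycles

Define origins and lags by $o_0=D_0$ and

$$o_{t+1}=o_t+D_t+m^2+m,\qquad D_{t+1}=D_t+m\min\{t,c\}.$$

Since $cm=n$, we have

$$(t+c+3)n\le D_t\le(t+2c+3)n.\tag{9}$$

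The *starting configuration of cycle $t$* has the head at $o_t-n$, the lag $D_t$, and the unread tape

$$h_p=4+F_{S_t}(p-o_t).$$

The two initial digits 12 write $u$ at $D_0$ and at $D_0+2$. By (7), the device then reaches the starting configuration of cycle 0. On the way its tape is admissible by Lemma 3, and its lag is constant.

**Lemma 4.** *Start from the starting configuration of cycle $t$. If no stop rule fires in $S_t$, the device reaches the starting configuration of cycle $t+1$, and the orbit passes only through safe and quiet points on the way. Otherwise the orbit passes through safe points to a safe final point, before the head reaches $o_{t+1}$.*

*Proof.* We number the frames from the origin $o_t$. The templates of $S_t$ lie in frames $-1,\dots,t+c+1$. Suppose first that no stop rule fires. We compute the run of the device, and then check that Lemma 2 applies throughout.

*One frame.* By Table 2, a template without a partner contains no digit 12. It does not change the lag in rows $0,\dots,m$, and its total effect on the lag over the frame is zero. A firing stretch rule adds $m$ to the lag and a firing shrink rule subtracts $m$, in both cases after row $m$. A firing write rule $r$ adds $k_r$, then writes $u$ once, and then subtracts $k_r$.

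By (R1), at most one write rule fires in frame $i$. Suppose it is rule $r$, producing $\gamma$, and that the frame is entered with lag $D$. The digit 12 stands at $o_t+in+m^2+j_r$ and is read with lag $D+k_r$. So $u$ is written at

$$o_t+in+m^2+j_r+D+k_r=(o_t+D+m^2+m)+in+e(\gamma).\tag{10}$$

Thus $k_r$ cancels the position of the rule and substitutes the code of the letter produced.

*All frames.* By (R2), stretch and shrink firings cancel in each frame $i\le t$. Frames $0,\dots,t+1$ are therefore all entered with lag $D_t$. By (R1), (7) and (10), the copies of $u$ written during the cycle add up to $F_{S_{t+1}}(p-o_{t+1})$.

The uncancelled stretch firings are those with $\max\{t,c\}<i\le t+c$. There are $\min\{t,c\}$ of them, so the lag ends at $D_{t+1}$.

*Validity.* Everything written during the cycle lies at or beyond $o_{t+1}-n$. By (9),

$$o_{t+1}-n\ \ge\ o_t+(t+c+2)n+m^2+m.$$

The new material thus leaves the frames of the current cycle untouched, and a run of 4's separates it from them. At every moment the unread tape is a suffix of

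$$4+F_{S_t}(p-o_t)+F_{S'}(p-o_{t+1})\qquad\text{for some }S'\subseteq S_{t+1}.$$

It is admissible by Lemma 3. The lag is at least $D_t\ge3n$ at the beginning of each frame and changes by at most $n$ within a frame. Hence (8) holds, and Lemma 2 applies at every position.

The old material contains no pair $00$. In the new material a stop rule can fire only at a positive cell, so any such pair lies beyond $o_{t+1}$. All points of the cycle are therefore quiet.

If a stop rule fires, the same computation and the same bounds apply up to the first frame in which one does. In row 0 of that frame the head arrives at a pair $00$. By Lemma 2, the point reached is safe and final. ∎

*Proof of Theorems 1 and 2 and of the Corollary.* Suppose that $M$ does not halt on $w$. By (R3) and Lemmas 2 and 4, the whole orbit of $\xi_0$ is safe and quiet. By Lemma 1, neither network ever signals.

Suppose instead that $M$ halts after $T$ steps. A stop rule first fires in a cycle $t=O(T+|w|+1)$. By (9),

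$$o_{t+1}\le(t+2)(t+2c+4)\,n .$$

The orbit reaches a final point, through safe points, within $4o_{t+1}$ iterations. By Lemma 1, each network signals at most one update later. Adding the length of the read-in gives the bound $K(T+1)^2$. In both cases $C$ is Boolean throughout the computation, so network (4) is switch-affine.

For the third assertion, take a configuration reached by the machine of Section 2 after $\tau$ steps, and consider the start of cycle $t=2\tau+1$. It occurs after $4(o_t-n)$ iterations of $\Phi$, and all earlier points are quiet. At that time $W$ is an affine function of the neuron values. Each of the frames $0,\dots,t+1$ in its expansion contains exactly one digit 12. The column of this digit identifies a write rule, and so gives the corresponding letter of $v_{2\tau+2}$. This word displays the configuration.

Finally, quiet points satisfy $s>-0.99$ and final points satisfy $s<-0.99$. This proves the Corollary. ∎

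As an illustration, here are the first four iterations after the read-in, with $\ell=-P_0/9$.

| Iteration | First coordinate | Second coordinate |
|---|---|---|
| 0 | $2063/3840$ | $\ell$ |
| 1 | $-143/1920+3\ell$ | $2\ell$ |
| 2 | $817/960+6\ell$ | $\ell$ |
| 3 | $-337/480-9\ell$ | $2\ell$ |
| 4 | $-97/240-18\ell$ | $\ell$ |

In the last line $W=143/480+P_0$, and $143/480$ has the digits $4,12,4,4,\dots$. The first digit 12 has been consumed and one copy of the program has been added to the tape. The program itself is unchanged.

## References

Albert, J., & Culik, K., II (1987). A simple universal cellular automaton and its one-way and totalistic version. *Complex Systems*, 1, 1–16.

Bell, P., & Potapov, I. (2008). On undecidability bounds for matrix decision problems. *Theoretical Computer Science*, 391, 3–13.

Bournez, O., Cohen, J., & Wurm, A. (2026). Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.

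Erdős, P., & Turán, P. (1941). On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16, 212–215.

Indyk, P. (1995). Optimal simulation of automata by neural nets. In *Proceedings of STACS 1995*, Lecture Notes in Computer Science 900, 337–348.

Koiran, P., Cosnard, M., & Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 113–128.

Magen, R., Joshi, N., & Vardi, G. (2026). The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283.

Neary, T. (2015). Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. In *Proceedings of STACS 2015*, 649–661.

Siegelmann, H. T., & Margenstern, M. (1999). Nine switch-affine neurons suffice for Turing universality. *Neural Networks*, 12, 593–600.

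Siegelmann, H. T., & Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 132–150.

Šíma, J. (2020). Analog neuron hierarchy. *Neural Networks*, 128, 199–215.
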